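# Exact search along the feasible direction in quasi-convex optimization: the sharp Hölder exponent is √2 − 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bello Cruz and Lucambio Pérez proved that the projected gradient method with an Armijo search along the feasible direction converges to a stationary point on every solvable $C^1$ quasi-convex problem. We determine when this search can be replaced by exact minimization on the same segment. If the gradient is globally Hölder continuous with exponent $\nu>\sqrt2-1$, their theorem remains valid for every search on that segment which does at least as well as Armijo's. At $\nu=\sqrt2-1$ it fails: we construct a pseudo-convex function on $\mathbb R^{15}$, with compact level sets, for which the exact searches have unique solutions and the cluster points of the iterates fill a segment.

**Keywords:** Quasi-convex optimization, Projected gradient method, Limited minimization rule, Hölder continuous gradient.

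**Mathematics Subject Classification:** 90C26, 90C30, 65K05.

## 1 Introduction

We study the problem
$$\min\ f(x)\quad\text{s.t.}\quad x\in C,\tag{1}$$
for a $C^1$ function $f:\mathbb R^n\to\mathbb R$ and a nonempty closed convex set $C\subset\mathbb R^n$. A point $\bar x\in C$ is *stationary* if $\langle\nabla f(\bar x),u-\bar x\rangle\ge0$ for all $u\in C$. The function $f$ is *quasi-convex* if $f(u)\le f(x)$ implies $\langle\nabla f(x),u-x\rangle\le0$. It is *pseudo-convex* if the same implication holds with both inequalities strict. Pseudo-convex functions are quasi-convex.

For $\nu\in(0,1]$, we say that $(H_\nu)$ holds if, for some $H>0$,
$$\|\nabla f(x)-\nabla f(u)\|\le H\big(\|x-u\|^\nu+\|x-u\|\big)\qquad\text{for all }x,u\in\mathbb R^n.$$
A globally Hölder gradient with exponent in $[\nu,1]$ satisfies $(H_\nu)$.

### 1.1 The projected gradient method

Fix $0<\hat\beta\le\tilde\beta$ and $\{\beta_k\}\subset[\hat\beta,\tilde\beta]$, and let $P_C$ be the orthogonal projection onto $C$. The method with one projection per iteration reads
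$$d^k=P_C\big(x^k-\beta_k\nabla f(x^k)\big)-x^k,\qquad x^{k+1}=x^k+\alpha_kd^k.\tag{2}$$
Three classical choices of $\alpha_k$ are relevant here (see [3]).

a) *Armijo search:* for a fixed $\delta\in(0,1)$, take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$f(x^k+\alpha d^k)\le f(x^k)+\delta\alpha\langle\nabla f(x^k),d^k\rangle.\tag{3}$$

b) *Limited minimization:* minimize $f(x^k+\alpha d^k)$ over $\alpha\in[0,1]$.

c) *Cauchy's search*, for $C=\mathbb R^n$: minimize $f(x^k+\alpha d^k)$ over $\alpha\ge0$.

For convex problems with solutions, convergence of the whole sequence under Strategy (a) was established in [6] and [8]. Quasi-convex objectives were treated by Kiwiel and Murty [10] without constraints, and by Wang and Xiu [11] with searches along the projection arc. Bello Cruz and Lucambio Pérez [2] proved that, for every $C^1$ quasi-convex $f$, Strategy (a) yields the following dichotomy:

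**(D)** *Either $\{x^k\}$ converges to a stationary point, or $\|x^k\|\to\infty$, problem (1) has no solution and $f(x^k)\to\inf_Cf$.*

Their motivation is that projections may be much more expensive than evaluations of the objective. In that situation Strategy (b) is the natural improvement, since it extracts the largest possible decrease from the one projection already computed. If $\nabla f$ is Lipschitz continuous, the proof in [2] adapts easily to (b). For a general $C^1$ function it does not, because an exact step may be long and yet decrease $f$ very little.

Strategy (c) can fail to converge even for convex functions, as shown by Gonzaga [7] and, with any finite order of smoothness, by Bolte and Pauwels [5]. In those examples the gradients tend to zero and the steps do not. The stepsizes are therefore unbounded, which (b) excludes. The examples in [4] concern Frank–Wolfe directions rather than (2).

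We prove two results for quasi-convex $f$.

- If $(H_\nu)$ holds with $\nu>\sqrt2-1$, then (D) holds for (b), and for every choice of $\alpha_k\in[0,1]$ achieving at least the Armijo decrease (Theorem 1).
- For $\nu=\sqrt2-1$, (D) fails for (b) on an unconstrained pseudo-convex problem in $\mathbb R^{15}$ (Theorem 2).

Thus the theorem of [2] cannot be extended to the exact search, and in every dimension $n\ge15$ we obtain the precise Hölder exponent needed to restore it. To our knowledge this threshold is new. No convex function could serve in Theorem 2 (Remark 1). We do not claim that the dimension 15 is minimal.

## 2 Preliminary materials

We write $A\lesssim B$ if $A\le KB$ for a constant $K$ independent of the indices and points under discussion. We write $A\asymp B$ if $A\lesssim B\lesssim A$, and $t_+=\max\{t,0\}$. Throughout, $p=1+\nu$. Condition $(H_\nu)$ implies
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+H(\|v\|^p+\|v\|^2).\tag{4}$$

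The first lemma contains the computation behind [2, Lemma 2].

**Lemma 1.** *Let $x\in C$, $g\in\mathbb R^n$, $\beta>0$ and $d=P_C(x-\beta g)-x$. Then $-\langle g,d\rangle=\gamma^2$ for some $\gamma\ge0$, and:*

*i) $\|d\|\le\sqrt\beta\,\gamma$ and $\gamma\le\sqrt\beta\,\|g\|$;*

*ii) $\|x+\alpha d-u\|^2\le\|x-u\|^2+2\alpha\beta\big(\gamma^2-\langle g,x-u\rangle\big)$ for all $u\in C$ and $\alpha\in[0,1]$.*

*Proof.* The projection satisfies
$$\langle d+\beta g,\,u-x-d\rangle\ge0\qquad(u\in C).\tag{5}$$
Taking $u=x$ gives $\|d\|^2\le-\beta\langle g,d\rangle$, and (i) follows by the Cauchy–Schwarz inequality. For (ii), expand the square and use (5) in the form $\langle d,x-u\rangle\le-\|d\|^2+\beta\gamma^2-\beta\langle g,x-u\rangle$. □

The next lemma uses a ball inscribed in a level set, a standard device for quasi-convex subgradient methods (see [9]).

**Lemma 2.** *Let $f$ be quasi-convex and satisfy $(H_\nu)$, and let $K\ge1$. There is $c>0$ such that*
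$$\langle\nabla f(x),x-u\rangle\ge c\min\{\Delta,\ \|\nabla f(x)\|\Delta^{1/p}\}$$
*whenever $0\le\Delta\le K$, $f(u)+\Delta\le f(x)$ and $\|\nabla f(u)\|\le K\|\nabla f(x)\|$.*

*Proof.* We may assume $g=\nabla f(x)\ne0$. Let $r=\min\{\Delta/(2K\|g\|),\,c'\Delta^{1/p}\}$, where $c'=c'(H,\nu,K)$ is so small that $H(r^p+r^2)\le\Delta/2$. By (4), $f(u+rg/\|g\|)\le f(x)$. Quasi-convexity gives $\langle g,x-u\rangle\ge r\|g\|$. □

Finally, we need a snowflake curve, obtained by Assouad's method [1]. Put
$$[t]=|t|^{\vartheta},\qquad\vartheta=\frac1{2\sqrt2}>\frac13.$$

**Lemma 3.** *There is a map $\Theta$ from $\mathbb R$ to the unit sphere of $\mathbb R^7$ such that $\langle\Theta(s),\Theta(t)\rangle\ge\frac12$ for all $s,t$, and $\|\Theta(s)-\Theta(t)\|\asymp[s-t]$ for $|s-t|\le8$.*

*Proof.* For a large number $q$, define $W=(W_0,W_1,W_2):\mathbb R\to\mathbb R^6$ by
$$W_j(t)=\sum_{i\ge0,\ i\equiv j\ (\mathrm{mod}\ 3)}q^{-\vartheta i}\big(\cos(q^it/8),\ \sin(q^it/8)\big).$$
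Given $0<|s-t|\le8$, choose $i\ge0$ with $u=q^i|s-t|/8\in(1/q,1]$. The increment of the $i$-th term has norm at least $q^{-\vartheta i}u/2$. The other terms of the same series contribute at most
$$q^{-\vartheta i}\Big(\frac{u}{q^{3(1-\vartheta)}-1}+\frac2{q^{3\vartheta}-1}\Big)\le\frac{q^{-\vartheta i}u}4,$$
provided $q$ is large, because $3\vartheta>1$. Hence $\|W(s)-W(t)\|\gtrsim[s-t]$. Splitting all three series at $i$ in the same way gives the reverse bound. Rescale $W$ so that $\|W\|\le\frac12$, and take $\Theta=(W,\sqrt{1-\|W\|^2})$. □

## 3 Statement of Algorithm B

The parameters $\delta$ and $\{\beta_k\}$ are those of Section 1.1.

**Algorithm B**

**Initialization:** Choose $x^0\in C$.

**Iterative step:** Compute $d^k$ by (2), and stop if $d^k=0$. Otherwise set $x^{k+1}=x^k+\alpha_kd^k$, where $\alpha_k\in[0,1]$ is any number such that
$$f(x^k+\alpha_kd^k)\le f(x^k+\bar\alpha_kd^k),$$
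and $\bar\alpha_k$ is the stepsize of Strategy (a).

This scheme includes Algorithm A of [2], and also Strategy (b), for which $\bar\alpha_k$ need not be computed. The iterates are feasible. If $d^k=0$, then $x^k$ is stationary by (5), so we consider only infinite sequences. Write
$$g^k=\nabla f(x^k),\qquad\gamma_k=\sqrt{-\langle g^k,d^k\rangle}.$$
By Lemma 1(i), $\gamma_k>0$ and $g^k\neq0$. Hence $\bar\alpha_k$ exists and $\{f(x^k)\}$ is strictly decreasing.

**Proposition 1.** *Under $(H_\nu)$, we have $f(x^k)-f(x^{k+1})\gtrsim\min\{\gamma_k^2,\gamma_k^{p/\nu}\}$.*

*Proof.* By (4), inequality (3) holds if $H(\alpha^p\|d^k\|^p+\alpha^2\|d^k\|^2)\le(1-\delta)\alpha\gamma_k^2$. By Lemma 1(i), this is so for all $\alpha\le c\min\{1,\gamma_k^{(1-\nu)/\nu}\}$, with a constant $c\in(0,1]$. Thus $\bar\alpha_k$ is at least half of this bound, and the decrease is at least $\delta\bar\alpha_k\gamma_k^2$. □

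## 4 Convergence analysis

As in [2], let $T=\{x\in C:f(x)\le f(x^k)\text{ for all }k\}$. The following lemma controls the iterations that may move away from a reference point.

**Lemma 4.** *Let $f$ be quasi-convex and satisfy $(H_\nu)$ with $\nu>\sqrt2-1$, and suppose $T\ne\emptyset$. For each $K\ge1$ there is $M$ such that*
$$\sum_{k<N}\Big(\gamma_k^2-\tfrac14\langle g^k,x^k-u\rangle\Big)_+\le M$$
*for all $N$ and $u$ satisfying $f(u)\le f(x^N)$ and $\|\nabla f(u)\|\le K\|g^k\|$ for every $k<N$.*

*Proof.* The values $f(x^k)$ are bounded below. Proposition 1 therefore gives $\gamma_k\to0$, and hence $f(x^k)-f(x^{k+1})\gtrsim\gamma_k^{p/\nu}$.

The numbers $\Delta_k=f(x^k)-f(x^N)$ are bounded independently of $N$. If the $k$-th summand is positive, Lemmas 2 and 1(i) give $\min\{\Delta_k,\gamma_k\Delta_k^{1/p}\}\lesssim\gamma_k^2$. Since $p\le2$ and $\{\gamma_k\}$ is bounded, this implies $\Delta_k\lesssim\gamma_k^p$. The summand is then at most
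$$\gamma_k^2=\gamma_k^{p/\nu}\gamma_k^{-(1-\nu)/\nu}\lesssim(\Delta_k-\Delta_{k+1})\Delta_k^{-\theta}\le\int_{\Delta_{k+1}}^{\Delta_k}t^{-\theta}dt,\qquad\theta=\frac{1-\nu}{\nu(1+\nu)}.$$
The condition $\nu>\sqrt2-1$ says exactly that $\theta<1$, so the sum is uniformly bounded. □

**Theorem 1.** *If $f$ is quasi-convex and satisfies $(H_\nu)$ with $\nu>\sqrt2-1$, then every infinite sequence generated by Algorithm B satisfies (D).*

*Proof.* The set $T$ contains all cluster points, all solutions, and all feasible points with value below $\lim f(x^k)$. So if $T=\emptyset$, the second alternative of (D) holds.

Now take $\tilde x\in T$, so that $\langle g^k,x^k-\tilde x\rangle\ge0$ for all $k$. We claim that there are a cluster point $\bar x$ and a constant $K$ with $\|\nabla f(\bar x)\|\le K\|g^k\|$ for all $k$.

*First case: $\inf\|g^k\|>0$.* Lemmas 4 and 1(ii), with $u=\tilde x$, show that $\{x^k\}$ is bounded. Any cluster point has the required property.

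*Second case: $\inf\|g^k\|=0$.* There are infinitely many $N$ with $\|g^N\|\le\|g^k\|$ for all $k<N$, and $g^N\to0$ along them. For such $N$, put $u'=\frac34\tilde x+\frac14x^N\in C$. Then
$$\langle g^k,x^k-u'\rangle\ge\tfrac14\langle g^k,x^k-x^N\rangle.$$
Lemma 1(ii) at $u'$ and Lemma 4 at $u=x^N$ give $\|x^N-u'\|^2\le\|x^0-u'\|^2+2\tilde\beta M$. Consequently
$$\tfrac34\|x^N-\tilde x\|\le\|x^0-\tilde x\|+\tfrac14\|x^N-\tilde x\|+(2\tilde\beta M)^{1/2}.$$
These points $x^N$ are thus bounded, and they have a cluster point $\bar x$ with $\nabla f(\bar x)=0$. This proves the claim.

Since $\bar x\in T$, Lemmas 4 and 1(ii) give $\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2+\epsilon_k$, with $\epsilon_k\ge0$ summable. As $\bar x$ is a cluster point, $x^k\to\bar x$. Finally, $\gamma_k\to0$ implies $d^k\to0$. Dividing (5) by $\beta_k$ and passing to the limit shows that $\bar x$ is stationary. □

**Remark 1.** For convex $f$ we have $\langle g^k,x^k-u\rangle\ge\Delta_k$ in Lemma 4. A positive summand then forces $\Delta_k\le4\gamma_k^2$, and the proof works for $\nu>1/3$. Since $1/3<\sqrt2-1$, an example at our threshold must be nonconvex.

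## 5 Sharpness of the exponent

From now on $\nu=\sqrt2-1$ and $p=\sqrt2$, so that $[t]^{2p}=|t|$. Points of $\mathbb R^{15}$ are written $x=(y,a,b)\in\mathbb R\times\mathbb R^7\times\mathbb R^7$.

We first prescribe the iterates and then build nested convex level sets through them, as in [5]. The blocks $a$ and $b$ change sign alternately and have size about $k^{-1/2}$, while $y$ oscillates forever. The direction of the blocks follows the curve $\Theta$. This allows the gradient to be very small along a path on which the function varies substantially, an idea going back to Whitney [12]. The main task is to reconcile it with convex level sets and exact searches.

We choose constants in this order: $\varepsilon\le1/100$ small, $t_0$ large, $\kappa$ small, $L$ large. The implied constants in Section 5.1 depend only on $\Theta$.

### 5.1 The iterates

Let $t_{i+1}$ minimize $\|\Theta(t)-\Theta(t_i)\|$ over $t\in[t_i+e^{-2t_i},\,t_i+8]$, and write $\Theta_i=\Theta(t_i)$. By this choice and Lemma 3,
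$$e^{-2t_i}\le t_{i+1}-t_i\lesssim e^{-2t_i},\qquad\|\Theta_{i'}-\Theta_i\|\ge\|\Theta_{i+1}-\Theta_i\|\ \text{ if }0<t_{i'}-t_i\le8.\tag{6}$$
Thus $t_i\to\infty$. We take $t_0$ so large that $t_{i+1}-t_i\le1/100$ for all $i$. Define
$$y_0=0,\qquad\mu_i=y_i-\varepsilon\sin t_i,\qquad y_{i+1}=y_i-2e^{-2t_i}\mu_i.$$
Since $y_{i+1}$ is a convex combination of $y_i$ and $\varepsilon\sin t_i$,
$$|y_i|\le\varepsilon,\quad|\mu_i|\le2\varepsilon,\quad|y_{i'}-y_i|\le4\varepsilon|t_{i'}-t_i|,\quad|\mu_{i'}-\mu_i|\le5\varepsilon|t_{i'}-t_i|.\tag{7}$$

*The sequence $\{y_i\}$ does not converge.* Indeed, suppose $y_i\to\bar y$, and take an interval $I$ of positive length on which $|\bar y-\varepsilon\sin t|\ge\varepsilon/2$. For large $N$, while $t_i$ crosses $I+2\pi N$, the numbers $\mu_i$ have one sign and modulus at least $\varepsilon/4$. By (6), each crossing changes $y_i$ by an amount bounded away from zero, a contradiction.

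With $\zeta_i=(-1)^ie^{-t_i}\Theta_i$, set
$$x^{2i}=(y_i,\zeta_i,\zeta_i),\quad x^{2i+1}=(y_{i+1},\zeta_{i+1},\zeta_i),\quad s_{2i}=t_i,\quad s_{2i+1}=\tfrac12(t_i+t_{i+1}).$$
For $k\ge1$, put $h_k=s_k-s_{k-1}\asymp e^{-2s_k}$.

Let $\Pi_i$ be the orthogonal projection onto $\Theta_i^\perp$. For $k\in\{2i,2i+1\}$, define
$$w^k=\tfrac12e^{2t_i}(x^k-x^{k+1}),\qquad\ell_k(x)=\langle w^k,x^k-x\rangle,$$
$$Q_k(y,a,b)=(y,\ e^{t_i}\Pi_ia,\ e^{t_i}\Pi_ib),\qquad D_k(x)=\|Q_k(x-x^k)\|.$$
With $\omega_i=\frac12(\Theta_i+e^{t_i-t_{i+1}}\Theta_{i+1})$, we have
$$w^{2i}=\big(\mu_i,\ (-1)^ie^{t_i}\omega_i,\ 0\big),\qquad w^{2i+1}=\big(0,\ 0,\ (-1)^ie^{t_i}\omega_i\big).\tag{8}$$
In particular, consecutive steps are orthogonal. Also $\|\omega_i\|\le1$, $\langle\omega_i,\Theta_i\rangle\ge\frac12$, $\langle\omega_i,\Theta_{i'}\rangle\ge\frac14$ for all $i'$, and $\|\omega_i-\Theta_i\|\lesssim[t_{i+1}-t_i]$.

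Finally, let
$$R(x)=\big((|y|-1)_+^4+\|a\|^4+\|b\|^4\big)^{1/4},\qquad\Omega=\{(x,s):R(x)<5e^{-s}\}.$$
The function $R$ is convex and vanishes exactly on the segment $S=[-1,1]\times\{0\}\times\{0\}$. Outside $S$ it is $C^2$, with $\|\nabla R\|\lesssim1$ and $\|\nabla^2R\|\lesssim1/R$.

**Lemma 5.** *Let $\varepsilon$ be small enough. For $k<j$ with $s_j-s_k\le6$, put $\rho=[s_j-s_k]$. Then:*

*i) $\ell_k(x^j)\gtrsim\rho^2$.*

*ii) If $j\equiv k\pmod4$, then $\ell_k(x^j)\lesssim\rho^2$, and there is $\lambda\asymp1$ with $|\lambda-1|\lesssim\rho$ such that*
$$|\ell_k(x)-\ell_k(x^j)-\lambda\ell_j(x)|\lesssim\rho D_j(x)\qquad\text{for all }x.$$

*iii) If $(x,s)\in\Omega$ for some $s\ge s_k-1$, then $D_k(x)\lesssim1$ and $|D_k(x)-D_j(x)|\lesssim\rho$.*

*Proof.* Let $i=\lfloor k/2\rfloor$. The block moved at step $k$ has the value $\zeta_{i'}$ at $x^j$, where $i'>i$, $t_{i'}-t_i\le7$ and $[t_{i'}-t_i]\asymp\rho$.

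(i) By (7) and (8),
$$\ell_k(x^j)=\big\langle\omega_i,\ \Theta_i-(-1)^{i'-i}e^{t_i-t_{i'}}\Theta_{i'}\big\rangle+O(\varepsilon^2\rho^2).$$
If $i'-i$ is odd, the inner product is at least $\frac12$. If $i'-i$ is even, it exceeds $\langle\omega_i,\Theta_i-\Theta_{i'}\rangle$ by a nonnegative amount which is $O(\rho^2)$. Moreover,
$$4\langle\omega_i,\Theta_i-\Theta_{i'}\rangle=\|\Theta_i-\Theta_{i'}\|^2+e^{t_i-t_{i+1}}\big(\|\Theta_{i+1}-\Theta_{i'}\|^2-\|\Theta_{i+1}-\Theta_i\|^2\big).$$
This is $O(\rho^2)$. By (6), it is at least $\frac12\|\Theta_{i+1}-\Theta_{i'}\|^2\gtrsim\rho^2$, since $i'\ge i+2$. Taking $\varepsilon$ small proves (i).

(ii) Here $i'-i$ is even, so the first assertion has just been proved. Put
$$\lambda=e^{t_i-t_{i'}}\,\frac{\langle\omega_i,\Theta_{i'}\rangle}{\langle\omega_{i'},\Theta_{i'}\rangle}\asymp1.$$
Both $\omega_i$ and $\omega_{i'}$ equal $\Theta_{i'}+O(\rho)$, so $\lambda=1+O(\rho)$. The $y$-component of $w^k-\lambda w^j$ is $O(\rho)$. One of its blocks is zero, and the other is orthogonal to $\Theta_{i'}$ and has norm $O(\rho e^{t_{i'}})$. Hence $|\langle w^k-\lambda w^j,x^j-x\rangle|\lesssim\rho D_j(x)$, which is the assertion.

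(iii) We have $|y|\lesssim1$ and $\|a\|,\|b\|\lesssim e^{-t_i}$. Therefore $D_k(x)\lesssim1$ and $\|(Q_k-Q_j)x\|\lesssim\rho$. Both $Q_kx^k$ and $Q_jx^j$ equal $(y_i,0,0)+O(\rho)$, and the result follows. □

### 5.2 The objective function

For $D\ge0$ and $\sigma>0$, let
$$\Phi(D,\sigma)=\sigma\big(\sqrt{\sigma^2+D^2}-\sigma\big)=\frac{D^2}{1+\sqrt{1+D^2/\sigma^2}}.$$
Then
$$\sigma D-\sigma^2\le\Phi\le D^2/2,\qquad0\le\partial_D\Phi\le\sigma,\qquad\partial_\sigma\Phi\ge0.\tag{9}$$
The map $(z,\sigma)\mapsto\Phi(\|z\|,\sigma)$ is nonnegative, smooth, homogeneous of degree two, and convex in $z$.

Given $s\in\mathbb R$, call an index $k\ge1$ *live* if $\tau_k=s-s_{k-1}$ lies in $(0,5)$. For live $k$, put $r_k=[\tau_k]$ and
$$m_k(x,s)=\ell_k(x)+\frac{\kappa[h_k]^2h_k}{2\tau_k}-\kappa\,\Phi\big(D_k(x),Lr_k\big),\qquad v_k(x,s)=\frac{\kappa r_k^2}{m_k(x,s)},\tag{10}$$
with $v_k=+\infty$ when $m_k\le0$. With $\psi(v)=(v-1)_+^3$, define
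$$G=G_0+\sum_{k\text{ live}}G_k,\qquad G_0=\psi\big(e^sR(x)/2\big),\qquad G_k=\frac{h_k}{\tau_k}\,\psi(v_k).$$
A live index is *active* at $(x,s)$ if $G_k>0$, that is, if $m_k<\kappa r_k^2$. The level sets of our function will be the sets $\{x:G(x,s)\le1\}$.

**Lemma 6.** *If $\kappa$ is small enough, then for every $L>0$:*

*i) A live index $k$ is inactive at $(x,s)\in\Omega$ if $\tau_k\ge4$ or $R(x)\le e^{-s}/10$.*

*ii) At $(x^j,s_j)$, $j\ge1$, the only active index is $j$, and $G_0=0$, $v_j=2$, $G=1$.*

*Proof.* (i) Let $i=\lfloor k/2\rfloor$. In both cases $e^{t_i}R(x)\le\frac18$ and $|y|\le2$. By (8), $\ell_k(x)\ge\frac12-\frac18-6\varepsilon\ge\frac14$. Since $D_k(x)$ and $r_k$ are bounded, $m_k\ge\frac14-\kappa D_k^2/2\ge\kappa r_k^2$ for small $\kappa$.

(ii) We have $e^{s_j}R(x^j)\le2^{1/4}e^{1/100}<2$, so $G_0=0$. No index larger than $j$ is live. For $j$ itself, $\tau_j=h_j$ and $m_j=\kappa[h_j]^2/2$, so $v_j=2$ and $G_j=1$.

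For a live $k<j$, put $\rho=[s_j-s_k]$. Then $r_k\lesssim\rho$, and Lemma 5 gives $D_k(x^j)\lesssim\rho$ and $\ell_k(x^j)\gtrsim\rho^2$. Thus $m_k\ge\ell_k-\kappa D_k^2/2\ge\kappa r_k^2$ for small $\kappa$. □

**Proposition 2.** *For each $x\notin S$, the equation $G(x,s)=1$ has a unique solution $s(x)$. Put $f(x)=e^{-ps(x)}$ for $x\notin S$, and $f=0$ on $S$. Then $f\asymp R^p$, $f$ is $C^2$ outside $S$, and $f(u)<f(x)$ implies $\langle\nabla f(x),u-x\rangle<0$.*

*Proof.* Each $m_k$ is concave in $x$, so $G$ is convex in $x$.

On $\Omega$, the term $G_k$ vanishes for $\tau_k\ge4$, by Lemma 6(i). It also vanishes for small $\tau_k$, locally uniformly in $x$, because $m_k\to+\infty$ as $\tau_k\downarrow0$. Hence $G:\Omega\to[0,+\infty]$ is continuous, and it is $C^2$ where finite.

Since $m_k$ decreases in $s$ and $r_k^2=\tau_k^{1/p}$, we have $\partial_sv_k\ge v_k/(p\tau_k)$. Also $v\psi'(v)\ge3\psi(v)$ and $3/p-1>1$. So at the points of $\Omega$ where $G$ is finite,
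$$\partial_sG_k\ge G_k/\tau_k,\qquad\partial_sG_0\ge3G_0.\tag{11}$$
Moreover, $G=0$ when $e^sR(x)\le1/10$, and $G>1$ when $e^sR(x)>4$. For $x\notin S$, the function $G(x,\cdot)$ therefore crosses the value 1 exactly once, with positive derivative, at a point where $e^{-s}\asymp R(x)$. In particular,
$$G(x,s)-1\ \text{ has the sign of }\ f(x)-e^{-ps},\qquad\text{for all }x,s.\tag{12}$$
By the implicit function theorem, $f$ is $C^2$ outside $S$, and
$$\nabla f(x)=pf(x)\,\frac{\nabla_xG}{\partial_sG}\big(x,s(x)\big).\tag{13}$$
If $f(u)<f(x)$, then $G(u,s(x))<1=G(x,s(x))$. Convexity of $G(\cdot,s(x))$ and (13) give the last assertion. □

### 5.3 Hölder continuity of the gradient

The central fact is that all terms active at a given point have the same scale.

**Lemma 7.** *The constants $\kappa$ and $L$ can be chosen so that Lemma 6 and the following statement hold. Whenever $G(x,s)=1$ and $s\ge s_0+5$, there is $r$ with $0<r\lesssim1$ such that every active $k$ satisfies*
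$$\tau_k\gtrsim h_k,\qquad r_k\asymp r,\qquad D_k(x)\lesssim r,\qquad m_k(x,s)\asymp r^2.$$
*Moreover, $r\asymp1$ if $G_0(x,s)>0$.*

*Proof.* We omit the arguments $(x,s)$. Note that $(x,s)\in\Omega$, and that $m_k>0$ for every live $k$.

Let $J$ consist of the four smallest indices $j$ with $s_{j-1}\ge s$. Put
$$h=e^{-2s},\qquad\eta=[h],\qquad D=\max_{j\in J}D_j,\qquad r=D+\eta\lesssim1.$$
Then $h_k\asymp h$ whenever $k$ is live or belongs to $J$.

For a live $k$, take $j\in J$ with $j\equiv k\pmod4$, and put $\rho=[s_j-s_k]\asymp r_k+\eta$. By Lemma 5 there are constants $c_1,K_1>0$, independent of $\kappa$ and $L$, such that
$$c_1\rho^2-K_1\rho D\le\ell_k-\lambda\ell_j\le K_1\rho^2+K_1\rho D,\qquad|D_k-D|\le K_1\rho,\tag{14}$$
where $\lambda\asymp1$. Enlarging $K_1$, we also have $r_k\le K_1\rho$, and $\rho\le K_1r_k$ when $\tau_k\ge h_k$. Fix $\kappa$ as in Lemma 6 with $3\kappa K_1^2\le c_1$, and set $L=(K_1^2+1)/\kappa$. From here on, constants may depend on $\kappa$ and $L$.

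*Step 1: there are constants $c,K>0$ such that*
$$\ell_j\ge cD^2-K\eta^2\qquad(j\in J).\tag{15}$$
Fix $j\in J$, and consider the live indices $k\equiv j\pmod4$ with $\tau_k\ge h_k$. From $m_k>0$, (9) and (14) we get $\ell_k\ge\kappa Lr_kD-O(r_k^2)$. The upper bound in (14) and the choice of $L$ then give
$$\lambda\ell_j\ge r_kD-K_2r_k^2$$
for a constant $K_2>0$. The available values of $r_k$ run from a number comparable to $\eta$ to a number larger than 1, and consecutive values have bounded ratios.

If one of these values is at most $D/(2K_2)$, the largest such value is comparable to $D$, and $\ell_j\gtrsim D^2$. Otherwise $D\lesssim\eta$, and the smallest value gives $\ell_j\ge-O(\eta^2)$. In both cases (15) holds.

*Step 2: the scale of an active index.* Let $k$ be active. By (9) and (14),
$$\Phi(D_k,Lr_k)\le\tfrac12K_1^2\rho^2+Lr_kD.$$
Insert this bound, the lower bound in (14), and (15) into $m_k<\kappa r_k^2$. Since $3\kappa K_1^2\le c_1$, we obtain
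$$\rho^2+D^2+\frac{\eta^2h}{\tau_k}\lesssim\rho D+\eta^2\lesssim\rho r.\tag{16}$$
As $\eta\lesssim\rho$, this gives $\rho^2+r^2\lesssim\rho r$, that is, $\rho\asymp r$. If $\tau_k\le h$, then $\rho\asymp\eta$, and (16) yields $\tau_k\gtrsim h$. So in all cases $\tau_k\gtrsim h$, $r_k\asymp\rho\asymp r$ and $D_k\lesssim r$. From (10) and $0<m_k<\kappa r_k^2$ we also get $|\ell_k|\lesssim r^2$.

*Step 3: the lower bound on $m_k$.* Let $k$ be active, and put $\xi=1/v_k\in(0,1)$. Consider the indices
$$k'\le k,\qquad k'\equiv k\pmod4,\qquad s_k-s_{k'}\le\xi^{2p}\tau_k/8.$$
Since $\tau_k<4$ by Lemma 6(i), they are live, and $\tau_k\le\tau_{k'}\lesssim\tau_k$. Counting $k$ itself, their number is at least a constant times $\xi^{2p}\tau_k/h$. Hence $\sum_{k'}h_{k'}/\tau_{k'}\gtrsim\xi^{2p}$.

For such an index $k'<k$, we have $[h_{k'}]\lesssim[s_k-s_{k'}]\le\xi r_k$. Lemma 5(ii)–(iii), Step 2 and (9) give
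$$\ell_{k'}\le\ell_k+O(\xi r^2),$$
$$\Phi(D_{k'},Lr_{k'})\ge\Phi(D_{k'},Lr_k)\ge\Phi(D_k,Lr_k)-O(\xi r^2).$$
The middle term of $m_{k'}$ in (10) is at most $\kappa[h_{k'}]^2=O(\xi r^2)$. Therefore $m_{k'}\le m_k+O(\xi r^2)=O(\xi r^2)$.

Thus $v_{k'}\ge c'/\xi$ for all these indices, with a constant $c'>0$, and
$$1=G\gtrsim\xi^{2p}\,(c'/\xi-1)_+^3.$$
Since $2p<3$, the number $\xi$ is bounded away from zero. Hence $m_k\asymp r^2$.

*Step 4: the term $G_0$.* By (8), the four numbers $\ell_j$, $j\in J$, are
$$1\pm e^s\langle\Theta(s),a\rangle+O(r),\qquad1\pm e^s\langle\Theta(s),b\rangle+O(r).$$
By (15), the components of $e^sa$ and $e^sb$ along $\Theta(s)$ have modulus at most $1+O(r)$. By the definition of $D$, their orthogonal components are $O(r)$, and $|y|\le\varepsilon+r$. If $r$ is below a suitable constant, it follows that $e^sR(x)\le2^{1/4}+O(r)<2$, so $G_0=0$. □

**Proposition 3.** *The function $f$ is $C^1$, and $\nabla f$ is Hölder continuous on $\mathbb R^{15}$ with exponent $\nu=\sqrt2-1$.*

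*Proof.* Suppose first that $x\notin S$ and $s=s(x)\ge s_0+5$. Take $r$ from Lemma 7, and put $A=e^{-s}r^2$ and $B=r^{2p}\lesssim1$.

For active $k$ we have $\tau_k\asymp B\gtrsim h_k$, $D_k\lesssim r_k$, and $\|w^k\|+\|Q_k\|\lesssim e^s$. Using the homogeneity of $\Phi$ in (10), we get
$$\|\partial_x^i\partial_s^jm_k\|\lesssim r^2A^{-i}B^{-j}\qquad(i+j\le2).$$
Since $m_k\asymp r^2$, the corresponding derivatives of $G_k$ are $O\big((h_k/\tau_k)A^{-i}B^{-j}\big)$. The weights $h_k/\tau_k$ of the active indices have bounded sum, because all these $\tau_k$ are comparable to $B$. Inactive terms have zero derivatives up to order two. If $G_0>0$, then $r\asymp1$ and $R(x)\asymp A$, so the derivatives of $G_0$ are also $O(A^{-i}B^{-j})$. Together with (11), this proves
$$\|\partial_x^i\partial_s^jG\|\lesssim A^{-i}B^{-j}\quad(i+j\le2),\qquad\partial_sG\gtrsim1/B.$$
Differentiating $G(x,s(x))=1$ gives $\|\nabla s\|\lesssim B/A$ and $\|\nabla^2s\|\lesssim B/A^2$. As $e^{-ps}B=A^p$, we obtain
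$$\|\nabla f(x)\|\lesssim A^\nu,\qquad\|\nabla^2f(x)\|\lesssim A^{\nu-1},\tag{17}$$
and hence
$$\|\nabla f(x)\|^{1/\nu-1}\,\|\nabla^2f(x)\|\lesssim1.\tag{18}$$

If $s(x)<s_0$, no index is live and $f=(R/4)^p$, which also satisfies (18). The remaining points, where $s_0\le s(x)\le s_0+5$, form a compact set disjoint from $S$. So (18) holds everywhere outside $S$.

By $f\asymp R^p$ and (17), $f$ is $C^1$ with $\nabla f=0$ on $S$. The map $V=\|\nabla f\|^{1/\nu-1}\nabla f$ is continuous, and by (18) it has bounded derivative outside the segment $S$. It is therefore Lipschitz continuous. Finally, $\nabla f=\|V\|^{\nu-1}V$, and the map $z\mapsto\|z\|^{\nu-1}z$ is globally Hölder continuous with exponent $\nu$. □

### 5.4 Failure of convergence

**Theorem 2.** *For every $\hat\beta>0$ there are a function $F:\mathbb R^{15}\to\mathbb R$ and a starting point with the following properties.*

*i) $F$ is pseudo-convex, has compact level sets, and has a globally Hölder continuous gradient with exponent $\sqrt2-1$.*

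*ii) For $C=\mathbb R^{15}$ and any sequence $\beta_k\ge\hat\beta$, each search of Strategy (b) has a unique solution. The iterates are bounded, and their cluster points form a nondegenerate segment of minimizers of $F$.*

*In particular, (D) fails.*

*Proof.* By Propositions 2 and 3, every positive multiple of $f$ satisfies (i).

Let $j\ge1$. By Lemma 6(ii), $s(x^j)=s_j$, and only $G_j$ contributes to the derivatives of $G$ at $(x^j,s_j)$. We have $v_j(x^j,s)=2(\tau_j/h_j)^{1+1/p}$ and $\nabla_xm_j(x^j,s_j)=-w^j$. So at that point
$$\nabla_xG=\frac{12}{\kappa[h_j]^2}\,w^j,\qquad\partial_sG=\frac{5+6/p}{h_j}.$$
By (13), $\nabla f(x^j)=\Lambda_j(x^j-x^{j+1})$, where
$$\Lambda_j\asymp e^{-ps_j}\,h_j^{1-1/p}\,e^{2s_j}\asymp e^{(2/p-p)s_j}=1,$$
because $p^2=2$. Choose $M$ with $M\hat\beta\Lambda_j\ge1$ for all $j$, and let $F=Mf$. Then
$$x^{j+1}=x^j-\alpha_j\beta_j\nabla F(x^j),\qquad\alpha_j=\frac1{M\beta_j\Lambda_j}\in(0,1].$$

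It remains to check that these steps are exact. Let $x\ne x^j$ lie on the line through $x^{j-1}$ and $x^j$, and put $i=\lfloor j/2\rfloor$. Consecutive steps are orthogonal, so $\ell_j(x)=0$. The nonzero block of $x^{j-1}-x^j$ is $\zeta_{i-1}-\zeta_i$ or $\zeta_i-\zeta_{i+1}$. Neither vector is parallel to $\Theta_i$, so $D_j(x)>0$. By (10), $v_j(x,s_j)>2$, and thus $G(x,s_j)>1$. By (12), $f(x)>f(x^j)$. Hence $x^j$ is the unique minimizer of $F$ on the whole line.

Started at $x^1$, Strategy (b) therefore generates $x^2,x^3,\dots$. We have $\zeta_i\to0$, while $\{y_i\}$ is bounded, does not converge, and has increments tending to zero. The cluster points thus form a nondegenerate subsegment of $S$, which is the solution set. □

By [2], the Armijo search converges on this same function from every starting point. The proof above also shows that Cauchy's search generates the same nonconvergent sequence, with stepsizes $\alpha_j\beta_j$ bounded above and away from zero.

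**Corollary 1.** *Let $n\ge15$, $\nu\in(0,1]$ and $\{\beta_k\}\subset[\hat\beta,\tilde\beta]$. The dichotomy (D) holds for every infinite sequence generated by Strategy (b), on every quasi-convex problem (1) in $\mathbb R^n$ satisfying $(H_\nu)$, if and only if $\nu>\sqrt2-1$.*

*Proof.* Sufficiency is Theorem 1. For necessity, extend the function of Theorem 2 so that it does not depend on the additional variables. It satisfies $(H_\nu)$ for every $\nu\le\sqrt2-1$. □
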